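# Tune Nothing, Talk Little: The Communication Price of Tuning-Free Decentralized Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized stochastic approximation (SA), agents use Markovian samples to find the fixed point of an averaged operator that is a $\beta$-contraction in some norm. Cao, Sun and Xu reach mean-square error $\varepsilon$ in $\widetilde O(1/\varepsilon)$ communication rounds with tuned parameters, and ask for a method that needs no problem constants. We give one whose only input is the sample budget. It has a linear speedup for independent agents and uses at most $(1+o(1))\frac{\log(1/\varepsilon)}{2\log(1/\beta)}$ expected rounds. The leading constants of its error and its round count are both optimal in the worst case, even among tuned methods.

We also determine when the absence of tuning has a cost. A method that keeps the optimal error rate at all times needs $\Theta(\log^2N/(1-\beta))$ rounds between times $\sqrt N$ and $N$. One logarithm disappears if it is told either the norm or $\beta$. A schedule fixed in advance needs $N^{\Omega(1)}$ rounds. The lower bounds hold for arbitrary randomized protocols with polynomial bandwidth.

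## 1 Introduction

Stochastic approximation solves fixed-point equations from noisy evaluations, and underlies much of stochastic optimization and reinforcement learning. In its decentralized form, $m$ agents on a graph seek the solution of

$$x=\bar F(x):=\frac1m\sum_{i=1}^m\bar F_i(x),\tag{1}$$

where agent $i$ observes $\bar F_i$ through its own Markov chain. Only the average $\bar F$ is assumed to be a contraction, and the norm is arbitrary.

Cao, Sun and Xu [1] analyze DLSA, which takes $H$ local steps of size $\alpha$ between communication rounds. Their Theorem 1 requires

$$\alpha\le\frac{c_\alpha}{H(\tau'+1)(1+L)^2},\qquad \rho_{\rm eff}\le\frac{c_\rho}{\sqrt m(\tau'+1)}.\tag{2}$$

Here $\tau'$ is a mixing delay, $L$ is a Lipschitz constant, and $\rho_{\rm eff}$ is the consensus factor of one round. The constants $c_\alpha,c_\rho$ depend on the problem. The resulting error floor is $\widetilde O(\alpha H)$, so accuracy $\varepsilon$ costs $\widetilde O(1/\varepsilon)$ rounds, with no gain from having more agents.

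The quantities in (2) are seldom known. In Q-learning, the contraction factor depends on unknown visitation frequencies. In temporal-difference learning, even the norm depends on the stationary distribution. The conclusion of [1] leaves open whether communication can be saved without such knowledge. We answer this with a different algorithm, Tuning-free Decentralized SA (TDSA), under the same assumptions.

**Table 1:** Rounds needed for mean-square error $\varepsilon$.

| Work | Problem | Needs problem constants | Rounds |
|---|---|---|---|
| DCSA [2] | Euclidean SA | yes | $\widetilde O(1/\varepsilon)$ |
| DLSA [1] | general norm | yes | $\widetilde O(1/\varepsilon)$ |
| Naskar et al. [8] | TD learning, server | no | $\widetilde O(1/\varepsilon)$ |
| Salgia and Chi [6] | Q-learning, one MDP, server | discount factor | $O(\log(1/\varepsilon))$ |
| TDSA | general norm | no | $(1+o(1))\frac{\log(1/\varepsilon)}{2\log(1/\beta)}$ |

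**Contributions**

- We remove both conditions in (2). Up to a lower-order term, TDSA solves (1) perturbed by the noise averaged over all samples of all agents. It uses logarithmically many rounds (Theorem 1).
- We prove that its leading constants in samples and in rounds cannot be improved (Theorem 2).
- We determine the communication cost of doing without tuning when the schedule is fixed or the budget is unknown (Theorem 3).

## 2 Related works

Finite-time bounds for nonlinear decentralized Markovian SA appear in [2, 3, 1]. With a server, Khodadadian et al. [4] prove a linear speedup for contractive SA. Zhu, Heath and Mitra [5] obtain it without heterogeneity bias under Euclidean strong monotonicity. These results use tuned stepsizes.

Logarithmic communication is known for Q-learning. Salgia and Chi [6] attain it for a common MDP with a generative model, and prove a lower bound for a class of Q-learning algorithms. Maity et al. [7] obtain polylogarithmic communication on networks.

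Parameter-free rates through iterate averaging are proved in [8, 9], with communication at every step. The cost of adaptation has been studied for oracle complexity [10] and for bits in distributed estimation [11]. We know of no earlier result on its cost in rounds for SA.

Our algorithm combines known ingredients. Its recursion is the SARAH estimator [12] inside a Picard iteration. Mou et al. [13] use recursive variance reduction to obtain instance-optimal bounds for a single agent. Diakonikolas [14] gives an anytime single-agent method that uses the norm and the Lipschitz constant. Both [14] and Sarkar and Aggarwal [15] control residuals through successive displacements, as we do. We use Chebyshev gossip as in [16], with the max–min stopping test of [17].

Our lower bounds use pointer chasing [18], by the information argument presented in [19], and the odd–even splitting of [20]. Communication lower bounds for Brouwer fixed points appear in [21]. The new element is one operator that contracts in many norms and forces a fresh pointer chase at every statistical scale.

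## 3 Problem settings

Agent $i$ observes $Y_i^1,Y_i^2,\dots$ in a finite set $\mathcal Y$. Given the joint past of all agents, $Y_i^{t+1}$ has law $P_i(Y_i^t,\cdot)$. The initial law is arbitrary, and agents may be dependent. The kernel $P_i$ has stationary law $\mu_i$, and we assume

$$\tau:=1+\sum_{s\ge1}\omega(s)<\infty,\qquad \omega(s):=\max_{i,y}d_{TV}(P_i^s(y,\cdot),\mu_i).$$

This holds for irreducible aperiodic chains. Put $\bar F_i(x)=\mathbb E_{Y\sim\mu_i}F_i(x,Y)$, where $F_i:\mathbb R^d\times\mathcal Y\to\mathbb R^d$.

**Assumption 1 (Operator).** There are a norm $\|\cdot\|_c$ and constants $L,B>0$ and $\beta\in(0,1)$ such that, for all $i,y,x,x'$:

(i) $\|F_i(x,y)-F_i(x',y)\|_c\le L\|x-x'\|_c$;

(ii) $\|\bar F(x)-\bar F(x')\|_c\le\beta\|x-x'\|_c$;

(iii) the solution $x^\star$ of (1) satisfies $\|F_i(x^\star,y)\|_c+\|x^\star\|_c\le B$.

We call such a norm, together with its constants, *admissible*.

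**Remark 1 (Many norms can be admissible).** The shift $(u_1,u_2,\dots,u_d)\mapsto(0,u_1,\dots,u_{d-1})$ is a $\lambda$-contraction in the norm $\max_j\lambda^j|u_j|$ for every $\lambda\in(0,1)$. If an algorithm is not told the norm, any guarantee it has under Assumption 1 holds in all admissible norms at once.

**Assumption 2 (Network).** The graph is static, undirected and connected, with diameter $D$. The gossip matrix $W$ is symmetric, doubly stochastic and compatible with the graph. With $\Pi=\mathbf 1\mathbf 1^\top/m$, it satisfies $\rho:=\|W-\Pi\|_2<1$.

**Notations.** We write $|x|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|_c^2)^{1/2}$. The letter $C$ denotes absolute constants. Given $\ell_{2c}|x|\le\|x\|_c\le u_{2c}|x|$, put

$$\delta=\frac{u_{2c}}{\ell_{2c}},\qquad\kappa=1-\beta,\qquad\chi=\frac{\delta(1+L)\sqrt\tau}{\kappa}.$$

The pooled noise over a time interval $I$, and the noise level, are

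$$\xi_I=\frac1{m|I|}\sum_{i=1}^m\sum_{t\in I}\big(F_i(x^\star,Y_i^t)-x^\star\big),\qquad \sigma_N=\sup_{|I|\ge N^{1/3}}\sqrt{|I|}\,\|\xi_I\|_{L^2}.$$

The sequence $\sigma_N$ decreases to a limit $\sigma_\infty$. For independent agents, Lemma 1 gives $\sigma_\infty\le3\delta B\sqrt{\tau/m}$.

## 4 Algorithm

TDSA has two stages. The first locates $x^\star$ roughly, and the second spends almost all samples on one evaluation near it. Each stage then propagates corrections until they become small. For a block $I$ of times, write $\widehat F_i^I(x)=|I|^{-1}\sum_{t\in I}F_i(x,Y_i^t)$.

> **Algorithm 1: TDSA**
>
> **Input:** a budget of $N$ samples per agent. The default block size is $n=\lceil Ne^{-\sqrt{\log N}}\rceil$.
>
> Compute $w=\mathrm{Stage}(0,n,n^{-1/2})$. Return $\hat x=\mathrm{Stage}(w,N-5n,n/N)$.
>
> **Stage$(x^0,h,\theta)$.** Put $\bar K=\lfloor n^{1/4}\rfloor$ and reserve the next $h+2n$ times. Take from them consecutive blocks $I_0,\dots,I_{\bar K}$ with $|I_0|=h$ and $|I_k|=\lceil n/k^2\rceil$. For $k=0,1,\dots$:
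>
> 1. Agent $i$ forms $g_i=\widehat F_i^{I_0}(x^0)-x^0$ if $k=0$, and $g_i=\widehat F_i^{I_k}(x^k)-\widehat F_i^{I_k}(x^{k-1})$ otherwise.
> 2. In one round, the agents compute $\Delta_k=\mathrm{Average}(g_1,\dots,g_m)$.
> 3. If $|\Delta_k|\le\theta|\Delta_0|$ or $k=\bar K$, return $x^k$. Otherwise set $x^{k+1}=x^k+\Delta_k$.

The blocks fit because $\pi^2n/6+n^{1/4}\le2n$ for $n\ge5$. Unused samples are discarded. Each sample is evaluated at no more than two points.

> **Algorithm 2: Average$(g_1,\dots,g_m)$**
>
> The counter $j$ starts at $0$ and is kept between calls. Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$.
>
> 1. Compute $g_{\max}=\max_i|g_i|$ by flooding.
> 2. Put $r=\lceil2^j\log(4N^{3/2})\rceil$ and $a=\cosh(2^{-j})$. In $r$ gossip steps, compute $z=(\mathsf T_r(aW)\otimes I_d)g/\mathsf T_r(a)$.
> 3. Compute the coordinatewise maximum $z^+$ and minimum $z^-$ of $z_1,\dots,z_m$ by flooding.
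> 4. If $|z^+-z^-|\le g_{\max}/N$, return $z^+$. Otherwise increase $j$ by one and go to step 2.

In a flood, each agent transmits its running extremum once at the start and again whenever it changes. Transmissions end within $D+1\le m$ steps, so the agents may proceed after $N\ge m$ steps. Steps in which nobody transmits are not counted. As in [1], communication consumes no samples.

**Remark 2.** Algorithm 2 needs neither identifiers nor the values of $m$ and $\rho$. Agents with identifiers can instead elect a leader and build a breadth-first tree in $O(D)$ steps [22]. Each exact average then costs at most $2D$ steps.

### 4.1 Main Results

Let $K$ be the number of rounds and $[N]=\{1,\dots,N\}$.

**Theorem 1 (Finite-time convergence without tuning).** *Suppose Assumptions 1 and 2 hold and $N\ge m$. Run Algorithm 1 with an integer $n$ satisfying*

$$N^{2/3}\le n\le N/10,\qquad n^{1/4}\ge8\chi\log N.\tag{3}$$

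*Put $\beta_n=\beta+4\kappa\chi n^{-1/4}$. All agents return the same $\hat x$, and*

$$\|\hat x-\bar F(\hat x)-\xi_{[N]}\|_{L^2}\le\frac{C\chi^2B}{\kappa^2}\frac{\sqrt n}N,\tag{4}$$

$$\|\hat x-x^\star\|_{L^2}\le\frac{\sigma_N}{\kappa\sqrt N}+\frac{C\chi^2B}{\kappa^3}\frac{\sqrt n}N,\tag{5}$$

$$\mathbb EK\le\frac{\log(\delta^2N/\sqrt n)}{\log(1/\beta_n)}+\frac8\kappa.\tag{6}$$

The theorem differs from Theorem 1 of [1] in two ways.

(i) No parameter has to be matched to the problem. For the default $n$, and for $n=\lceil N^{2/3}\rceil$, condition (3) holds as soon as $N\ge C\chi^{12}$.

(ii) The consensus error is zero. The leading error term involves only the pooled noise and $\beta$, with no logarithm and no dependence on the graph.

For the default $n$, we have $\sqrt n/N=o(N^{-1/2})$, $\log(N/\sqrt n)=(\frac12+o(1))\log N$ and $\beta_n\to\beta$. Together with Lemma 2, this gives the following.

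**Corollary 1 (Communication and sample complexity).** *Fix an instance with $\sigma_\infty>0$. As $\varepsilon\to0$, TDSA attains $\mathbb E\|\hat x-x^\star\|_c^2\le\varepsilon$ with*

$$N=(1+o(1))\frac{\sigma_\infty^2}{\kappa^2\varepsilon},\qquad\mathbb EK\le(1+o(1))\frac{\log(1/\varepsilon)}{2\log(1/\beta)}.$$

*The expected number of neighbor exchanges is $O\big(\frac{\log^2(1/\varepsilon)}{\kappa\sqrt{1-\rho}}\big)$ with Algorithm 2, and $O\big(\frac D\kappa\log\frac1\varepsilon\big)$ with Remark 2.*

The lower bounds concern the following class.

**Definition 1 (Protocol).** Agent $i$ knows the function $F_i$ but not the law of the samples. Computation is unlimited and randomness is shared. After each sample, any agent may call any number of successive rounds. In a round, all agents simultaneously broadcast nonempty lists of items. An item is a bit, or an exact value $F_i(x,y)$ at a point $x$ that the receivers can compute from what has already been sent. The protocol has *bandwidth exponent* $A$ if each agent sends at most $(2dN)^A$ items up to time $N$.

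This class contains TDSA, since each $g_i$ is determined by such values. It also contains every method that sends polynomially many bits.

**Theorem 2 (Both constants are optimal).**

*(a) For all $m,N,\beta$, every estimator has $\sup\mathbb E|\hat x-x^\star|^2\ge\kappa^{-2}(1+\sqrt{mN})^{-2}$. The supremum is over scalar instances with factor $\beta$ and $\sigma_N^2\le1/m$.*

*(b) Fix $A$ and let $N$ be sufficiently large in terms of $A$. Let $0<\beta\le1-1/N$ and $N^{-2}\le\varepsilon<1$. There is a finite family of noiseless two-agent instances, with norm $\|\cdot\|_\infty$, factor $\beta$, $L=B=3$, $\tau=1$ and a common dimension $d\le C\kappa^{-1}\log^3N$, with the following property. Any protocol with budget $N$ and bandwidth exponent $A$ whose mean-square error is at most $\varepsilon$ throughout the family has, on some member,*

$$\mathbb EK\ge\frac{\log(1/\varepsilon)}{2\log(1/\beta)}-\frac4\kappa.$$

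For fixed $\beta$, the family in (b) has $\chi$ polylogarithmic in $N$. Theorem 1 therefore applies uniformly over it and matches (b) at $\varepsilon=1/N$.

We next ask what happens without a data-driven schedule or a known budget.

**Definition 2 (Efficiency).** A protocol is *efficient with constant $A\ge1$* if it has bandwidth exponent $A$ and each agent's estimate after $N$ samples satisfies

$$\|\hat x_N-x^\star\|_{L^2}\le\frac{A\sigma_N}{\kappa\sqrt N}+\frac{A\chi^AB}{N^{1/2+1/A}}\qquad\text{whenever }N\ge A(m\chi)^A.\tag{7}$$

This must hold for every instance and every admissible norm consistent with what the protocol is told. A protocol is *anytime* if it is not told $N$.

Thus efficiency asks for the optimal rate up to a constant, with polynomial dependence on the problem in the lower-order term. TDSA with $n=\lceil N^{2/3}\rceil$ is efficient. Let $K_N$ count the rounds held at times in $(\sqrt N,N]$.

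**Theorem 3 (The price of doing without tuning).**

*(a) There is an efficient anytime protocol, told nothing about the problem, with $\mathbb EK_N\le C\kappa^{-1}\log^2N$ for all $N\ge C\chi^{24}$.*

*(b) Fix $\beta\in[1/2,1)$ and any anytime protocol that is told nothing and is efficient with constant $A$. For every sufficiently large $N$, there is a two-agent instance on which*

$$\mathbb EK_N\ge c_A\kappa^{-1}\log^2N,$$

*where $c_A>0$ depends only on $A$. The instance has i.i.d. samples and $d\le\log^5N$. It satisfies Assumption 1 in $\|\cdot\|_\infty$ with factor $\beta$, $L=3$ and $B=9$.*

*(c) If the agents are told either the norm or $\beta$, there is an efficient anytime protocol with $\mathbb EK_N\le C\kappa^{-1}\log N$ for all $N\ge C\chi^{24}$.*

*(d) Suppose a protocol is told $N$ and the norm, is efficient with constant $A$, and holds a number of rounds determined by $(N,d,m)$. For every sufficiently large $N$, that number is at least $N^{1/(4A^2)}$ for $m=2$ and some $d\le N$.*

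So any one of the budget, the norm and the contraction factor suffices for logarithmic communication. Knowing none of them costs exactly one more logarithm.

### 4.2 Application in Decentralized Q-learning

Consider the tabular model of [1, Section 4.2]. Independent agents follow fixed behavior policies in different MDPs, with discount $\gamma$ and rewards bounded by $R_{\max}$. For a transition $y=(s,a,s')$,

$$F_i(Q,y)=Q+e_{s,a}\big(r_i(s,a)+\gamma\max_{a'}Q(s',a')-Q(s,a)\big).$$

Let $d_i(s,a)$ be the stationary visitation probabilities. Let $\bar D$ be the diagonal matrix of their averages over agents, with least entry $d_{\min}>0$.

By [1, Appendix B], $\bar F(Q)=Q+\bar D(\widetilde TQ-Q)$. Here the aggregate Bellman operator $\widetilde T$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ with fixed point $Q^\star$. Assumption 1 holds with $L=1+\gamma$, $\kappa=(1-\gamma)d_{\min}$ and $B=2R_{\max}/(1-\gamma)$.

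**Corollary 2 (Decentralized Q-learning).** *Without knowing $d_{\min}$, $\tau$ or $R_{\max}$, TDSA satisfies*

$$\limsup_{N\to\infty}N\,\mathbb E\|\hat Q-Q^\star\|_\infty^2\le\frac{C\tau R_{\max}^2\log(2d)}{m\,d_{\min}(1-\gamma)^4},\qquad\limsup_{N\to\infty}\frac{\mathbb EK}{\log N}\le\frac1{2(1-\gamma)d_{\min}}.$$

### 4.3 Analysis sketch

After the first round of a stage, the agents estimate only differences. Sampling and averaging errors are then proportional to the previous displacement. Hence displacements shrink at a rate close to $\beta$ in every admissible norm, with no noise floor. A Euclidean test detects this after about $\log\delta/\log(1/\beta)$ extra rounds. The residual that remains is essentially the noise of the first block. Appendix A gives the details.

For the lower bounds, we encode a chain of random pointers in the layers of a fixed point. Each round reveals only one more layer. For Theorem 3(b), we use $\Theta(\log N)$ chains of length $\Theta(\kappa^{-1}\log N)$ whose starting points become statistically visible at geometrically spaced times. A second admissible norm forces the agents to finish each chain soon after its start becomes visible. Appendix B gives the proofs.

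## 5 Conclusion

With a known budget, decentralized Markovian SA attains the optimal leading constants in samples and rounds without tuning. For an anytime method, ignorance of both the norm and the contraction factor costs one logarithm in rounds.

TDSA uses two evaluations per sample, whereas DLSA uses one. We have not optimized the powers of $\chi$, so the bound of [1] may be better for small budgets. The round lower bounds use dimensions that grow with $N$, and they do not address the dependence on the graph. We report no experiments.

## A Detailed Analysis of TDSA

### A.1 Preliminaries

Write $G(x)=\bar F(x)-x$. By contraction,

$$\kappa\|x-x^\star\|_c\le\|G(x)\|_c\le2\|x-x^\star\|_c.\tag{8}$$

**Lemma 1 (Block averages).** *Let $I$ be a deterministic interval of length $h$, and let $\mathcal F$ be the history before it. Let the functions $\phi_i:\mathcal Y\to\mathbb R^d$ and the bound $b\ge\max_{i,y}\|\phi_i(y)\|_c$ be $\mathcal F$-measurable. Put $\zeta_i=h^{-1}\sum_{t\in I}\phi_i(Y_i^t)-\mathbb E_{\mu_i}\phi_i$. Then*

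$$\mathbb E\Big[\Big\|\frac1m\sum_i\zeta_i\Big\|_c^2\,\Big|\,\mathcal F\Big]^{1/2}\le3\delta b\sqrt{\tau/h}.$$

*In particular, $\|\xi_I\|_{L^2}\le3\chi B/\sqrt h$. For independent agents, $\sigma_N\le3\delta B\sqrt{\tau/m}+2\delta B\tau N^{-1/6}$.*

*Proof.* Condition on $\mathcal F$. Put $b'=b/\ell_{2c}$ and $\psi_t=\phi_i(Y_i^t)-\mathbb E_{\mu_i}\phi_i$, so that $|\psi_t|\le2b'$. For $s<t$ in $I$, the mean of $\psi_t$ given the history through time $s$ has Euclidean norm at most $2b'\omega(t-s)$. Thus $\mathbb E\langle\psi_s,\psi_t\rangle\le4b'^2\omega(t-s)$. Summation gives

$$\mathbb E|\zeta_i|^2\le8b'^2\tau/h,\qquad|\mathbb E\zeta_i|\le2b'\tau/h.$$

Minkowski's inequality over $i$ proves the first claim.

For the other claims, take $\phi_i=F_i(x^\star,\cdot)-x^\star$. Its stationary means sum to zero over $i$, so $\xi_I=m^{-1}\sum_i\zeta_i$. For independent agents the variances add, which gives $h\,\mathbb E|\xi_I|^2\le8b'^2\tau/m+4b'^2\tau^2/h$. □

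### A.2 Consensus error for Algorithm 2

**Lemma 2 (Certified averaging).** *If $N\ge m$, all agents obtain the same vector $\Delta$, and*

$$\Big\|\Delta-\frac1m\sum_ig_i\Big\|_c\le\frac\delta N\max_i\|g_i\|_c.\tag{9}$$

*Any $K$ calls use at most $C\big(K+\log\frac2{1-\rho}\big)\frac{\log N}{\sqrt{1-\rho}}$ neighbor exchanges.*

*Proof.* The matrix $P=\mathsf T_r(aW)/\mathsf T_r(a)$ preserves averages. So the average of the $g_i$ lies coordinatewise between $z^-$ and $z^+$, and the stopping test implies (9).

Let $j^*\ge0$ be the least integer with $4^{-j^*}\le1-\rho$. At $j=j^*$ we have $a\rho\le(1+4^{-j})\rho\le1$. Therefore

$$\|P-\Pi\|_2\le1/\cosh(r2^{-j})\le1/(2N^{3/2}).$$

It follows that $|z^+-z^-|\le\sqrt{2m}\,\|P-\Pi\|_2\,g_{\max}\le g_{\max}/N$. Hence the counter never exceeds $j^*$, and step 2 runs at most $K+j^*$ times.

At $j=j^*$ we also have $\|P-\Pi\|_2<1/m$, so every entry of $P$ is positive. This forces $D\le r\le C\log N/\sqrt{1-\rho}$, which bounds the cost of each filter and each flood. □

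The rest of the analysis uses the network, and the condition $N\ge m$, only through (9).

### A.3 Estimation gap within one stage

Assume (3). Since $\chi\ge1/\kappa$,

$$1-\beta_n\ge\kappa/2,\qquad\bar K\ge4\kappa^{-1}\log N,\qquad\beta_n^{\bar K}\le N^{-2}.\tag{10}$$

Consider a stage with $h\le N$ whose starting point is determined before $I_0$. Allow any stopping index $T\le\bar K$ such that $\{T\ge k\}$ is determined before $I_k$. Define

$$e_0=\Delta_0-G(x^0),\qquad e_k=\Delta_k-\big(\bar F(x^k)-\bar F(x^{k-1})\big)\quad(1\le k\le T).$$

Set $\Delta_k=e_k=0$ for $k>T$, and let $\mathcal G$ be the history at the end of $I_0$.

**Lemma 3 (Displacements and residual).** *Under these conditions,*

$$\mathbb E[\|\Delta_k\|_c^2\mid\mathcal G]\le\beta_n^{2k}\|\Delta_0\|_c^2,\tag{11}$$

$$\|G(x^T)+e_0\|_{L^2}\le\|\Delta_T\|_{L^2}+\frac{16\chi}{\kappa\sqrt n}\|\Delta_0\|_{L^2},\tag{12}$$

$$\|e_0-\xi_{I_0}\|_{L^2}\le\frac{4\chi}{\sqrt h}\|G(x^0)\|_{L^2}+\frac{\delta B}N.\tag{13}$$

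*Proof.* Let $1\le k\le\bar K$ and condition on the history before $I_k$. On $\{T\ge k\}$, apply Lemma 1 and (9) to $\phi_i=F_i(x^k,\cdot)-F_i(x^{k-1},\cdot)$, with $b=L\|\Delta_{k-1}\|_c$. The conditional $L^2$ norm of $e_k$ is at most

$$\Big(3\delta Lk\sqrt{\tau/n}+\frac{\delta L}N\Big)\|\Delta_{k-1}\|_c\le\frac{4\kappa\chi k}{\sqrt n}\|\Delta_{k-1}\|_c.$$

By contraction and $k\le n^{1/4}$, the conditional $L^2$ norm of $\Delta_k$ is at most $\beta_n\|\Delta_{k-1}\|_c$. Both bounds are trivial on $\{T<k\}$. Iterating proves (11).

Summing the definitions of the errors gives $x^T+\Delta_T=\bar F(x^T)+\sum_{k\ge0}e_k$. Equivalently, $G(x^T)+e_0=\Delta_T-\sum_{k\ge1}e_k$. Now (12) follows from

$$\sum_{k\ge1}\|e_k\|_{L^2}\le\frac{4\kappa\chi}{\sqrt n}\sum_{k\ge1}k\beta_n^{k-1}\|\Delta_0\|_{L^2}\le\frac{16\chi}{\kappa\sqrt n}\|\Delta_0\|_{L^2}.$$

Finally, $e_0-\xi_{I_0}$ is the sum of two terms. The first is the centered block average of $F_i(x^0,\cdot)-F_i(x^\star,\cdot)$, which has $L^2$ norm at most $3\delta L\sqrt{\tau/h}\,\|x^0-x^\star\|_{L^2}$. The second is the averaging error, which by (9) has norm at most $\frac\delta N\big(B+(1+L)\|x^0-x^\star\|_c\big)$. Adding them and using (8) proves (13). □

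**Lemma 4 (The Euclidean stopping test).** *For the stopping rule of Algorithm 1 with $n^{-1/2}\le\theta\le1$,*

$$\|G(x^T)+e_0\|_{L^2}\le\frac{18\chi\theta}\kappa\|\Delta_0\|_{L^2},\qquad\mathbb E[T+1]\le\frac{\log(\delta/\theta)}{\log(1/\beta_n)}+\frac4\kappa.$$

*Proof.* Either the test succeeds or $T=\bar K$. So $\|\Delta_T\|_c\le\delta\theta\|\Delta_0\|_c+\|\Delta_{\bar K}\|_c$, and (10)–(12) give the first bound.

If $\Delta_0=0$, then $T=0$. Otherwise $T>k$ implies $\|\Delta_k\|_c>(\theta/\delta)\|\Delta_0\|_c$. By (11) and Markov's inequality,

$$\mathbb P(T>k)\le\min\{1,(\delta\beta_n^k/\theta)^2\}.$$

Summing over $k$ gives $\mathbb ET\le\big\lceil\frac{\log(\delta/\theta)}{\log(1/\beta_n)}\big\rceil+\frac1{1-\beta_n^2}$. The second bound follows from (10). □

### A.4 Proof of Theorem 1

The two stages reserve $3n$ and $N-3n$ samples. By (3), both tolerances lie in $[n^{-1/2},1]$. Adding the two round bounds of Lemma 4 proves (6).

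In the first stage, $\|G(0)\|_c\le2B$ by (8). Lemma 1 and (13) give $\|e_0\|_{L^2}\le12\chi B/\sqrt n\le B$, and hence $\|\Delta_0\|_{L^2}\le3B$. By Lemma 4,

$$\|G(w)\|_{L^2}\le\frac{66\chi B}{\kappa\sqrt n}.$$

From now on, $e_0,\Delta_0,I_0$ refer to the second stage, in which $h\ge N/2$. By (13), Lemma 1 and $\chi\le\sqrt N$,

$$\|e_0-\xi_{I_0}\|_{L^2}\le\frac{C\chi^2B}{\kappa\sqrt{nN}},\qquad\|\Delta_0\|_{L^2}\le\|G(w)\|_{L^2}+\|e_0\|_{L^2}\le\frac{C\chi B}{\kappa\sqrt n}.$$

Lemma 4 with $\theta=n/N$ then gives

$$\|G(\hat x)+e_0\|_{L^2}\le\frac{C\chi^2B}{\kappa^2}\frac{\sqrt n}N.$$

Let $I'$ be the first $3n$ times and $I''$ the last $2n$ times. Then

$$\xi_{[N]}-\xi_{I_0}=\frac{3n}N(\xi_{I'}-\xi_{I_0})+\frac{2n}N(\xi_{I''}-\xi_{I_0}),$$

which has $L^2$ norm at most $30\chi B\sqrt n/N$ by Lemma 1. Now write

$$\hat x-\bar F(\hat x)-\xi_{[N]}=-(G(\hat x)+e_0)+(e_0-\xi_{I_0})+(\xi_{I_0}-\xi_{[N]}).$$

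Since $1/\sqrt{nN}\le\sqrt n/N$, the three bounds prove (4). Inequality (5) follows from (4) and (8). □

### A.5 Proof of Theorem 3(a) and (c)

In the model of Definition 1, averages can be computed exactly, so (9) holds.

Epoch $s$ consists of the times in $(2^s,2^{s+1}]$. It has budget $M=2^s$ and uses $n=\lceil M^{2/3}\rceil$. An epoch with $n>M/10$ returns $0$. The agents report the output $w_s$ of the last completed epoch, which at time $N$ has $2^s>N/4$.

If $N\ge C\chi^{24}$, every epoch with $M\ge\sqrt N/2$ satisfies (3) with $M$ in place of $N$, and also $M/2\ge N^{1/3}$. This covers every epoch that meets $(\sqrt N,N]$.

**Part (a).** Run Algorithm 1 afresh in every epoch, and put $y_s=\|G(w_s)\|_{L^2}$. Theorem 1 allows any initial law, so (4) gives

$$y_s\le\sigma_N2^{-s/2}+C\chi^4B\,2^{-2s/3}.\tag{14}$$

With (8), this proves efficiency. By (6), each of the $O(\log N)$ relevant epochs uses $O(\kappa^{-1}\log N)$ expected rounds.

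**Part (c).** Run Algorithm 1 afresh only when $s$ is a power of two. In every other epoch, run a single stage from $w_{s-1}$ with $h=M-2n$. Keep the cap $\bar K$ and change the stopping rule:

- If the norm is known, stop when $\|\Delta_k\|_c\le\|\Delta_0\|_c/8$.
- If $\beta$ is known, stop at $k=\lceil5/\kappa\rceil$.

In both cases, (10) and (11) give $\mathbb E[T+1]\le C/\kappa$ and $\|\Delta_T\|_{L^2}\le(\frac18+M^{-2})\|\Delta_0\|_{L^2}$. At most two of the relevant epochs start afresh, so $\mathbb EK_N\le C\kappa^{-1}\log N$.

It remains to prove efficiency. By (3) and (12), $\|G(w_s)+e_0\|_{L^2}\le\frac14\|\Delta_0\|_{L^2}$. Hence $y_s\le\frac14y_{s-1}+\frac54\|e_0\|_{L^2}$, and (13) yields

$$y_s\le\tfrac12y_{s-1}+2\sigma_N2^{-s/2}+2\delta B\,2^{-s}.$$

Let $s$ be the last completed epoch at time $N$, and let $s_0>s/2$ be the largest power of two not exceeding $s$. Then $2^{s_0}>\sqrt N/2$, so (14) holds at $s_0$. Induction from $s_0$ gives $y_s\le7\sigma_N2^{-s/2}+C\chi^4B\,2^{-2s/3}$. With (8), this proves (7). □

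## B Lower Bounds

### B.1 Pointer chasing

Let $V$ be a finite set. Let $v_0\in V$ and $f_1,\dots,f_\ell:V\to V$ be independent and uniformly random, and put $v_j=f_j(v_{j-1})$. Agent 1 holds the odd-indexed maps and agent 2 the even-indexed ones. We need a version of the standard bound [18, 19] that allows communication before $v_0$ is revealed.

**Lemma 5.** *Let $k\le\ell-2$. Two deterministic agents first communicate for any number of rounds without knowing $v_0$. Both then learn $v_0$ and hold $k$ simultaneous rounds, after which agent 1 announces a guess. If the whole transcript, including the guess, takes at most $e^b$ values, then*

$$\mathbb P(\text{guess}=v_{k+2})\le\frac1{|V|}+\ell\eta,\qquad\eta:=\sqrt{\frac{b+\ell\log|V|}{|V|}}.$$

*Proof.* Let $U$ be the uniform law on $V$, and let $R$ be any random variable with entropy at most $b+\ell\log|V|$. The values $f_j(v)$, $v\in V$, are independent, so their mutual informations with $R$ sum to at most that entropy. The inequalities of Pinsker and Jensen give

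$$\frac1{|V|}\sum_{v\in V}\mathbb E\,d_{TV}\big(\mathcal L(f_j(v)\mid R),U\big)\le\eta.\tag{15}$$

Treat the guess as round $k+1$. Let $R_j$ consist of the preliminary transcript, rounds $1,\dots,j$, and $v_0,\dots,v_j$. Put $\epsilon_j=\mathbb E\,d_{TV}(\mathcal L(v_{j+1}\mid R_j),U)$. Since $v_0$ is independent of the maps and the preliminary transcript, (15) gives $\epsilon_0\le\eta$.

Let $1\le j\le k+1$. Call the holder of $f_{j+1}$ agent P and the holder of $f_j$ agent Q. Let $R'$ consist of $R_{j-1}$ and P's message in round $j$. Each message and each pointer constrains the maps of only one agent. So the two agents' maps are independent given $R_{j-1}$, and also given $R'$. This has two consequences.

- Given $R_{j-1}$, the pointer $v_j$ depends only on Q's maps, and P's message only on P's maps. Hence $\mathcal L(v_j\mid R')=\mathcal L(v_j\mid R_{j-1})$.
- Given $R'$, the rest of $R_j$ depends only on Q's maps. Hence $\mathcal L(f_{j+1}\mid R_j)=\mathcal L(f_{j+1}\mid R')$.

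By the second, $\epsilon_j=\mathbb E\,\varphi(R',v_j)$, where $\varphi(R',v)=d_{TV}(\mathcal L(f_{j+1}(v)\mid R'),U)\in[0,1]$. By the first, replacing $v_j$ with an independent uniform point changes this expectation by at most $\epsilon_{j-1}$. So (15) gives $\epsilon_j\le\epsilon_{j-1}+\eta$.

Thus $\epsilon_{k+1}\le\ell\eta$. The guess is determined by $R_{k+1}$, which proves the claim. □

From now on, $q=\lceil\log N\rceil$, and $V\subset\{\pm1\}^{q^2}$ is the set of vectors with exactly $q$ positive entries. Then $|V|\ge q^q\ge N^{\log\log N}$. Extend a map $f:V\to V$ to $\mathbb R^{q^2}$ by

$$\tilde f(x)=\sum_{v\in V}(1-\|x-v\|_\infty)_+\,f(v).$$

Distinct points of $V$ are at distance $2$, so at most one term is nonzero. Each term is nonexpansive in $\|\cdot\|_\infty$. If $x$ and $x'$ activate different points $v$ and $v'$, then

$$\|\tilde f(x)-\tilde f(x')\|_\infty\le2-\|x-v\|_\infty-\|x'-v'\|_\infty\le\|x-x'\|_\infty.$$

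Hence $\tilde f$ is nonexpansive.

**Lemma 6 (Reduction from protocols).** *Consider a two-agent protocol with bandwidth exponent $A$. Let $d,\ell,\log|\mathcal Y|\le N^2$ and $0\le s<t\le N$. Suppose that:*

1. *each agent's operator, samples and coins are determined by its own maps and $v_0$;*
2. *$F_i(x,y)$ depends on each map $f_j$ only through the value of $\tilde f_j$ at one point determined by $x$;*
3. *if $s\ge1$, the operators, the coins and the samples through time $s$ do not depend on $v_0$.*

*Let $k\le\ell-2$, and let $N$ be large in terms of $A$. Let $E$ be the event that at most $k$ rounds occur in $(s,t]$ and a prescribed function of agent 1's estimate at time $t$ equals $v_{k+2}$. Then $\mathbb P(E)\le q^{-q/3}$.*

*Proof.* Replace each exact value $F_i(x,y)$ by $y$ and one value of each relevant map. The receiver can reconstruct the item from these. So the communication through time $s$, including its timing, can be encoded in $N^{O(A)}$ bits. Use it as the preliminary phase of Lemma 5.

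Simulate each of the next $k$ rounds by one simultaneous round. For every time up to $N$, each agent reports whether it would call the next round then, and what it would send if that round occurred then. Lists exceeding the bandwidth bound are truncated, which affects no actual message. Both agents can now reconstruct the actual next round.

The simulated transcript has $N^{O(A)}$ bits. If at most $k$ rounds occur in $(s,t]$, agent 1 can compute its actual estimate at time $t$. Lemma 5 gives $\mathbb P(E)\le N^{O(A)}q^{-q/2}\le q^{-q/3}$. □

### B.2 Proof of Theorem 2

**Part (a).** Take $F_i(x,y)=\beta x+y$, where all samples are independent signs with mean $\vartheta\in(-1,1)$. Then $x^\star=\vartheta/\kappa$ and $\sigma_N^2=(1-\vartheta^2)/m$. The minimax squared-error risk for a Bernoulli parameter from $M$ trials is $\frac14(1+\sqrt M)^{-2}$ [23]. Rescaling with $M=mN$ gives the claim.

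**Part (b).** Let $\ell=\big\lfloor\frac{\log(1/\varepsilon)}{2\log(1/\beta)}\big\rfloor\le\kappa^{-1}\log N$. The claim is trivial if $\ell<2$. Otherwise, on layers $x_0,\dots,x_\ell\in\mathbb R^{q^2}$, define

$$\bar F(x)_0=v_0,\qquad\bar F(x)_j=\beta^j\tilde f_j(x_{j-1}/\beta^{j-1}).$$

This is a $\beta$-contraction in $\|\cdot\|_\infty$, with $x_j^\star=\beta^jv_j$. Let $F_2$ equal $2\bar F$ on the positive even layers and zero elsewhere, and put $F_1=2\bar F-F_2$. Take $\mathcal Y$ to be a single point. Assumption 1 holds with $L=B=3$.

Draw the instance uniformly and let $0\le k\le\ell-2$. An error below $\beta^{k+2}$ reveals $v_{k+2}$ through the signs of layer $k+2$. Condition on the coins and apply Lemma 6 with $s=0$ and $t=N$. Together with Markov's inequality, this gives

$$\mathbb P(K\le k)\le q^{-q/3}+\varepsilon\beta^{-2(k+2)}\le q^{-q/3}+\beta^{2(\ell-k-2)}.$$

Summing $\mathbb P(K>k)$ over these $k$ gives

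$$\mathbb EK\ge\ell-1-\ell q^{-q/3}-\frac1{1-\beta^2}\ge\frac{\log(1/\varepsilon)}{2\log(1/\beta)}-\frac4\kappa$$

for large $N$. Some member of the family attains at least this average. □

### B.3 Proof of Theorem 3(d)

Let $c=1/(4A^2)$, and take the family of Theorem 2(b) with $\kappa=N^{-c}$ and $\varepsilon=1/N$. For large $N$, it has $d\le N$, $\sigma_N=0$ and $\chi=4\sqrt d/\kappa\le N^{2c}$.

So (7) applies and bounds the root-mean-square error by $3AN^{-1/2-1/(2A)}\le N^{-1/2}$. Since $\log(1/\beta)\le2\kappa$, Theorem 2(b) gives $K\ge N^c(\frac14\log N-4)\ge N^c$. □

### B.4 Proof of Theorem 3(b)

Throughout, $N$ is large in terms of $A$ and $\beta$.

**The instance.** Let $c=1/(12A^2)$. Let $\Lambda\ge2$ be an integer depending only on $A$, to be chosen below. Put

$$\ell=\Big\lfloor\frac{c\log N}{\log(1/\beta)}\Big\rfloor,\qquad t_r=\lceil\sqrt N\rceil\Lambda^r,\qquad a_r=\sqrt{\frac{\log q}{6t_r}}.$$

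Let $J$ be the largest integer with $t_J\le N$. Then $\frac{\log N}{3\log\Lambda}\le J\le q$, and $\ell a_r\le1$ for all $r\ge0$.

For each $0\le r<J$, draw an independent pointer chain with maps $f_{r,1},\dots,f_{r,\ell}$ and pointers $v_{r,0},\dots,v_{r,\ell}$. Agent 1 observes i.i.d. samples $Y=(Y_r)_{r<J}$. All their entries are independent signs, with $\mathbb EY_r=a_r(\mathbf 1+v_{r,0})/2$. Agent 2 observes independent uniform signs, which its operator ignores.

Use layers $u_{r,j}\in\mathbb R^{q^2}$ for $1\le j\le2\ell$, with the convention $u_{r,0}=0$. The dimension is $d=2\ell Jq^2\le\log^5N$. For $1\le j\le\ell$, define

$$\Phi(u,Y)_{r,j}=u_{r,j-1}+2Y_r-a_r\mathbf 1,\qquad\Phi(u,Y)_{r,\ell+j}=\ell a_r\,\tilde f_{r,j}\Big(\frac{u_{r,\ell+j-1}}{\ell a_r}\Big).$$

Let $F_2$ equal $2\Phi$ on the layers $\ell+j$ with $j$ even and zero elsewhere, and put $F_1=2\Phi-F_2$. Neither function depends on the starting pointers. The fixed point of the averaged mean operator is

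$$u^\star_{r,j}=ja_rv_{r,0},\qquad u^\star_{r,\ell+j}=\ell a_rv_{r,j}\qquad(1\le j\le\ell).$$

**Two admissible norms.** Each layer of $\Phi$ is a nonexpansive function of the preceding layer. So for every $\lambda\in(0,1)$, the norm

$$\|u\|_{(\lambda)}=\max_{r,j}\lambda^j\|u_{r,j}\|_\infty$$

is admissible with factor $\lambda$, $L=3$ and $B=9$. Also $\tau=1$.

Present the instance in the coordinates $x_{r,j}=\beta^ju_{r,j}$. Then $\|u\|_{(\beta)}=\|x\|_\infty$, as the theorem requires.

The protocol must also satisfy (7) for $\lambda=1-1/\ell\ge\beta$. This norm has contraction gap $1/\ell$ and $\delta\le\sqrt d\,\beta^{-2\ell}\le\sqrt d\,N^{2c}$. Hence its $\chi$ is at most $N^{3c}$.

In the $u$ coordinates, each nonzero entry of $\xi_I$ is twice a centered average of $|I|$ independent signs. There are at most $Jq^2\le q^3$ distinct such averages. Hoeffding's inequality and a union bound show that the noise level in this norm is at most $C\sqrt{\log q}$.

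**Chain $r$ must be solved by time $t_{r+1}$.** Let $t=t_{r+1}$. Then $t\ge\sqrt N\ge A(2N^{3c})^A$, so (7) applies. Since $N^{3cA}t^{-1/A}\le N^{-1/(4A)}$, it gives

$$\big(\mathbb E\|\hat u_t-u^\star\|_{(\lambda)}^2\big)^{1/2}\le CA\ell\sqrt{\frac{\log q}t}=CA\sqrt{\frac6\Lambda}\;\ell a_r.$$

Choose $\Lambda$ so that the right side is at most $\ell a_r/32$. The last layer has weight $\lambda^{2\ell}\ge1/16$, and the entries of $u^\star_{r,2\ell}$ are $\pm\ell a_r$. By Markov's inequality, the event

$$S_r=\{\text{layer }(r,2\ell)\text{ of agent 1's estimate at time }t_{r+1}\text{ has signs }v_{r,\ell}\}$$

has probability at least $3/4$.

**Communication before time $t_r$ does not help.** Let $E_r$ be the event that $S_r$ holds and at most $\ell-2$ rounds occur in $(t_r,t_{r+1}]$. Let $\mathbb P$ be the joint law of the instance, the samples and the coins. Define $\mathbb P_0$ in the same way, except that the component $Y_r$ of agent 1's first $t_r$ samples consists of independent uniform signs.

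Under $\mathbb P_0$, generate the later values of $Y_r$ from $v_{r,0}$ and independent uniform variables. Condition on those variables, on all other sample components, on the other chains and on the coins. Chain $r$ is still uniform, and nothing observed through time $t_r$ depends on $v_{r,0}$. Lemma 6 with $k=\ell-2$ gives $\mathbb P_0(E_r)\le q^{-q/3}$.

The likelihood ratio and its second moment are

$$Z=\frac{d\mathbb P}{d\mathbb P_0}=\prod_{t\le t_r}\ \prod_{l:(v_{r,0})_l=1}\big(1+a_r(Y_r^t)_l\big),\qquad\mathbb E_0Z^2=(1+a_r^2)^{qt_r}\le q^{q/6}.$$

By Cauchy–Schwarz, $\mathbb P(E_r)\le q^{-q/12}\le1/4$.

**Summing over scales.** Each window $(t_r,t_{r+1}]$ therefore contains at least $\ell-1$ rounds with probability at least $\mathbb P(S_r)-\mathbb P(E_r)\ge1/2$. The $J$ windows are disjoint and lie in $(\sqrt N,N]$. Since $\log(1/\beta)\le2(1-\beta)$ for $\beta\ge1/2$,

$$\mathbb EK_N\ge\frac{J(\ell-1)}2\ge\frac{c_A\log^2N}{1-\beta}.$$

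Some instance attains at least this average. □

## C Specialization to Decentralized Q-learning

We prove Corollary 2. The round bound follows from (6) and $\log(1/\beta)\ge\kappa$.

For the error, use $\hat Q-\bar F(\hat Q)=\bar D(\hat Q-\widetilde T\hat Q)$ and the contraction of $\widetilde T$. By (4),

$$(1-\gamma)\|\hat Q-Q^\star\|_{L^2}\le\|\bar D^{-1}\xi_{[N]}\|_{L^2}+o(N^{-1/2}).$$

Normalized centered sums along a finite ergodic chain satisfy the central limit theorem and have bounded fourth moments, from any initial law. Hence $N\|\bar D^{-1}\xi_{[N]}\|_{L^2}^2\to\mathbb E\|\bar D^{-1}Z\|_\infty^2$, where $Z$ is the centered Gaussian limit of $\sqrt N\,\xi_{[N]}$.

Coordinate $(s,a)$ of $F_i(Q^\star,y)-Q^\star$ is bounded by $B$ and vanishes unless the transition $y$ starts at $(s,a)$. Its stationary variance is therefore at most $B^2d_i(s,a)$. Its covariance at lag $t$ is at most $2B^2d_i(s,a)\omega(t)$. So its long-run variance is at most $4B^2\tau d_i(s,a)$.

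Because the agents are independent, each coordinate of $\bar D^{-1}Z$ has variance at most $4B^2\tau/(md_{\min})$. The Gaussian maximal inequality gives

$$\mathbb E\|\bar D^{-1}Z\|_\infty^2\le\frac{CB^2\tau\log(2d)}{md_{\min}}.$$

Substituting $B=2R_{\max}/(1-\gamma)$ completes the proof. □
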